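# Importance sampling for Bayesian inference: necessary and sufficient conditions for the Monte Carlo rate in every $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study self-normalised importance sampling when the observation is drawn from the Bayesian model. González, Elvira and Míguez showed that, for non-atomic priors and $1\le p\le2$, the $L^p$ error over bounded test functions is $O(N^{-1/2})$ exactly when the *link function*, the density of the posterior relative to the prior, is Bochner $p$-integrable. For $p>2$ their necessary and sufficient conditions differ. We characterise the rate for every $p\in[1,\infty)$ and every prior, and determine the best error constant up to model-independent constants. The criterion combines a variance condition, corrected for atoms, with a weak-type tail condition. It also covers samplers that clip their $k$ largest weights. For non-atomic priors we then show that, for every $p$, Bochner integrability decides whether *any* estimator based on the same samples attains the rate. The Bochner norm gives the exact asymptotic minimax constant, and clipping attains the rate as soon as $k\ge p/2$, a threshold that cannot be lowered. The critical exponents are computed for linear Gaussian models.

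## 1. Introduction

Posterior expectations can seldom be computed exactly. A common remedy is to simulate from the prior and reweight by the likelihood. This paper determines the models for which that method converges at the usual Monte Carlo rate.

### 1.1. Motivation and background

Let $X$ be a state with prior $\pi_0$, and let $\pi_y$ be its posterior law given an observation $Y=y$. Importance sampling (IS) approximates $\pi_y$ by a weighted empirical measure $\pi_y^N$ on $N$ prior draws. The weights are proportional to $\ell_y=\mathrm d\pi_y/\mathrm d\pi_0$.

For fixed $y$ and $|f|\le1$, Agapiou et al. [1] bound the mean squared error of $\pi_y^N(f)$ by $4\pi_0(\ell_y^2)/N$. Deligiannidis et al. [6] obtain the rate $N^{-1/2}$ in $L^p$, $p\ge2$, when $\pi_0(\ell_y^p)<\infty$. Such higher moments matter because they control the probability of a large error.

### 1.2. Impact of dimension

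The sample size needed by IS can be exponential in the dimension [1, 4]. To identify models where this does not happen, González, Elvira and Míguez [7] average the error over the law $\eta$ of $Y$. They call $y\mapsto\ell_y$ the link function. Their main result [7, Theorem 3.2] states that the averaged $L^2$ error is $O(N^{-1/2})$, uniformly over $|f|\le1$, if and only if $\ell$ belongs to the Bochner space $L^2(\eta;L^2(\pi_0))$.

The revised version [8] assumes a non-atomic prior. It proves that $\ell\in L^p(\eta;L^2(\pi_0))$ characterises the rate in $L^p$ for $1\le p\le2$. For $p>2$ it shows that this condition is necessary and that $\ell\in L^p(\eta;L^p(\pi_0))$ is sufficient.

This leaves open the exact condition for $p>2$, and the exact condition for priors with atoms. It also leaves open whether a different estimator could succeed where IS fails.

### 1.3. Contributions

We answer these three questions.

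- **Every moment and every prior.** Theorem 3.1 gives matching upper and lower bounds on the best constant in the $N^{-1/2}$ error bound, with no regularity assumptions. For non-atomic priors, standard IS has the Monte Carlo rate in $L^p$ if and only if
$$\ell\in L^p(\eta;L^2(\pi_0))\cap L^{1+p/2,\infty}(\eta\otimes\pi_0).$$
With atoms the criterion changes. The rate can then hold without Bochner integrability, even for $p=2$.
- **Every estimator.** For non-atomic priors, Theorem 3.4 shows that $\sqrt N$ times the minimax $L^p$ error converges to the Bochner norm of $\ell$ multiplied by the $L^p$ norm of a standard Gaussian variable.
- **A sampler that attains the rate whenever possible.** Theorem 3.1 also covers the clipped weights of Koblents and Míguez [11]. Clipping the $k$ largest weights gives the rate in all Bochner $p$-integrable models if and only if $k\ge p/2$.

In every non-trivial linear Gaussian model, the critical exponent $p$ for standard IS lies strictly between those given by the two conditions of [8].

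### 1.4. Outline of the paper

Section 2 defines the model and the samplers. Section 3 states the general results, and Section 4 applies them to three classes of models. Section 5 discusses related work and Section 6 concludes. The longer proofs are in the appendices.

### 1.5. Summary of notation

- $\mu(f)=\int f\,\mathrm d\mu$, and $\mu\{x\}$ is the mass of the point $x$.
- $B(\mathcal X)$ is the space of bounded Borel functions with the supremum norm $\|\cdot\|_\infty$.
- $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. The variable $G$ is standard Gaussian, and $\gamma_p=\mathbb E|G|^p$.
- $L^{q,\infty}(\mu)$ is the set of functions $\varphi$ with $\sup_{t>0}t^q\mu(|\varphi|>t)<\infty$.
- For $a,b\in[0,\infty]$, $a\lesssim b$ means $a\le cb$ with $c<\infty$ depending **only on $p$ and $k$**. We write $a\asymp b$ when $a\lesssim b\lesssim a$.

## 2. Importance samplers

### 2.1. Model

The state $X$ and the observation $Y$ take values in Borel sets $\mathcal X\subseteq\mathbb R^{d_x}$ and $\mathcal Y\subseteq\mathbb R^{d_y}$. The prior $\pi_0$ is arbitrary. Given $X=x$, the observation has a jointly measurable density $g_y(x)=g(y\mid x)\ge0$. Thus
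$$\eta(\mathrm dy)=\pi_0(g_y)\,\mathrm dy,\qquad \ell_y=\frac{g_y}{\pi_0(g_y)},\qquad \pi_y(\mathrm dx)=\ell_y(x)\,\pi_0(\mathrm dx).$$
On the $\eta$-null set where $\pi_0(g_y)\notin(0,\infty)$ we put $\ell_y=1$.

### 2.2. Importance sampler

Fix integers $N\ge k\ge1$.

**Algorithm 1.** IS with clipping level $k$.

1. Draw $X^1,\dots,X^N$ i.i.d. from $\pi_0$, independently of $Y$.
2. Let $g_{(k)}$ be the $k$-th largest of the values $g_Y(X^i)$.
3. Take weights $w^i\propto\min\{g_Y(X^i),g_{(k)}\}$ summing to one. If $g_{(k)}=0$, take $w^i=1/N$.
4. Return $\pi_Y^{N,k}=\sum_i w^i\delta_{X^i}$.

The case $k=1$ is standard IS, as studied in [7, 8]. The case $k\ge2$ is the nonlinear IS scheme of [11, 12]. The likelihood is needed only up to a constant factor.

**Remark 1.** The proofs of the results in Section 3 use only that $\ell\ge0$ is jointly measurable with $\pi_0(\ell_y)=1$. They therefore apply to any proposal $\nu$ with $\pi_0\ll\nu$, on replacing $(\pi_0,\ell_y)$ by $(\nu,\mathrm d\pi_y/\mathrm d\nu)$. Taking $\eta$ to be a point mass covers a fixed target.

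### 2.3. Error bounds

For $1\le p<\infty$ define
$$C_{p,k}=\sup_{N\ge k}\ \sup_{\|f\|_\infty\le1}\sqrt N\,\big\|\pi_Y^{N,k}(f)-\pi_Y(f)\big\|_p\in[0,\infty].$$
The expectation is over both $Y$ and the particles, and $f$ does not depend on $Y$. So $C_{p,k}$ is the smallest constant $C$ for which the error is always at most $C\|f\|_\infty/\sqrt N$.

More generally, an *estimator* is a measurable real function $\Phi$ of
$$\big(Y,\ X^1,\dots,X^N,\ f(X^1),\dots,f(X^N)\big).$$
It may use full knowledge of the model, including the normalising constant, but it sees $f$ only through these $N$ values. The minimax error is
$$\mathcal R_{N,p}=\inf_\Phi\ \sup_{\|f\|_\infty\le1}\|\Phi-\pi_Y(f)\|_p.$$

## 3. Random observations

### 3.1. Integrability of the link function

The Bochner constant of [7] is
$$K_p=\mathbb E\big[\rho_Y^{p/2}\big]\in[1,\infty],\qquad \rho_y=\pi_0(\ell_y^2).$$
It is finite exactly when $\ell\in L^p(\eta;L^2(\pi_0))$. We need two further quantities. The first discounts points that carry most of the posterior mass:
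$$V_p=\mathbb E\big[v_Y^{p/2}\big],\qquad v_y=\int\ell_y(x)^2\,\big(1-\pi_y\{x\}\big)^2\,\pi_0(\mathrm dx).$$
Clearly $V_p\le K_p$, with equality for non-atomic priors. The second measures the posterior mass carried by large weights:
$$W_{p,k}=\sup_{t>0}\ t^{p/2}\,\mathbb E\big[T_Y(t)^k\big],\qquad T_y(t)=\pi_y(\ell_y>t).$$
In particular, $W_{p,1}=\sup_t t^{p/2}\,\mathbb P(\ell_Y(X)>t)$, where $(X,Y)$ has the joint law of the model.

Put $S_y(t)=t\,\pi_0(\ell_y>t)$. Splitting $\{\ell_y>t\}$ into dyadic level sets gives
$$S_y(t)\le T_y(t)\le2\sum_{j\ge0}S_y(2^jt).\tag{1}$$
Hence $W_{p,1}<\infty$ if and only if $\ell\in L^{1+p/2,\infty}(\eta\otimes\pi_0)$. Markov's inequality gives $T_y(t)\le\min\{1,\rho_y/t\}$, so
$$W_{p,k}\le K_p\qquad\text{when }p\le2k.\tag{2}$$

### 3.2. Approximation errors

**Theorem 3.1.** *For every model, every $p\in[1,\infty)$ and every $k\ge1$,*
$$1+C_{p,k}^p\ \asymp\ V_p+W_{p,k},\tag{3}$$
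*and $C_{p,k}^p\ge3^{-p/2}\gamma_pV_p$. Moreover, the following are equivalent:*

1. *$C_{p,k}<\infty$.*
2. *For each $f\in B(\mathcal X)$, $\|\pi_Y^{N,k}(f)-\pi_Y(f)\|_p=O(N^{-1/2})$.*
3. *$V_p<\infty$ and $W_{p,k}<\infty$.*

*Proof.* The upper bound is proved in Appendix A and the lower bounds in Appendix B. They show that statements 1 and 3 are equivalent. Statements 1 and 2 are equivalent by the uniform boundedness principle, applied to the bounded linear maps $f\mapsto\sqrt N(\pi_Y^{N,k}(f)-\pi_Y(f))$ from $B(\mathcal X)$ to $L^p(\mathbb P)$. ∎

The term $V_p$ accounts for Gaussian fluctuations. The term $W_{p,k}$ accounts for rare errors of order one. These occur when $k$ particles have unnormalised weights $\ell_Y(X^i)$ of order $N$, or when the sample misses a heavy atom of the posterior.

**Corollary 3.2.** *Let $\pi_0$ be non-atomic and $1\le p<\infty$. Then $C_{p,k}^p\asymp K_p+W_{p,k}$. In particular:*

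1. *$C_{p,1}<\infty$ if and only if $\ell\in L^p(\eta;L^2(\pi_0))\cap L^{1+p/2,\infty}(\eta\otimes\pi_0)$.*
2. *If $k\ge p/2$, then $C_{p,k}^p\asymp K_p$.*

*Proof.* Here $C_{p,k}^p\gtrsim V_p=K_p\ge1$, so the additive constant in (3) can be dropped. Now use (1) and (2). ∎

Since the constants in (3) do not depend on the model, the theorem also gives an exact criterion for polynomial dependence on dimension.

**Corollary 3.3.** *Fix $p$ and $k$, and consider a family of models indexed by $d_x$. Then $C_{p,k}$ is bounded by a polynomial in $d_x$ if and only if $V_p+W_{p,k}$ is. Likewise, $C_{p,k}$ is bounded uniformly in $d_x$ if and only if $V_p+W_{p,k}$ is.*

### 3.3. Bochner integrability and arbitrary estimators

For $p>2$, Bochner integrability no longer characterises the rate of standard IS. It does characterise what can be achieved from the same samples.

**Theorem 3.4.** *Let $\pi_0$ be non-atomic and $1\le p<\infty$. Then, whether or not $K_p$ is finite,*
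$$\lim_{N\to\infty}N^{p/2}\,\mathcal R_{N,p}^p=\gamma_pK_p.$$

*Proof.* See Appendix C. ∎

Thus, for a non-atomic prior, no estimator has the Monte Carlo rate uniformly in $f$ when $K_p=\infty$. When $K_p<\infty$, Algorithm 1 with $k=\lceil p/2\rceil$ has that rate. Its constant is within a factor depending only on $p$ of the asymptotic optimum.

## 4. Special cases

### 4.1. Linear Gaussian model

Let $X\sim\mathcal N(\mu,\Sigma)$ and $Y=\mathsf AX+\zeta$, where $\zeta\sim\mathcal N(0,R)$ is independent of $X$. Assume that $\Sigma$ and $R$ are positive definite and $\mathsf A\ne0$.

Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the non-zero eigenvalues of $R^{-1/2}\mathsf A\Sigma\mathsf A^\top R^{-1/2}$, and let $n_1$ be the multiplicity of $\lambda_1$. The canonical correlations between $X$ and $Y$ are $r_i=\sqrt{\lambda_i/(1+\lambda_i)}$.

**Proposition 4.1.** *In this model, for $p\ge1$:*

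1. *$\ell\in L^p(\eta;L^p(\pi_0))$ if and only if $p<1+1/r_1$.*
2. *$C_{p,1}<\infty$ if and only if either $p<2/r_1$, or $p=2/r_1$ and $n_1\le2$.*
3. *$K_p<\infty$ if and only if $p<1+1/r_1^2$, and then*
$$K_p=\prod_{i=1}^n(1-r_i^4)^{-p/4}\Big(1-\frac{p\,r_i^2}{1+r_i^2}\Big)^{-1/2}.$$

*Proof.* See Appendix D. ∎

Since $0<r_1<1$, we always have $1+1/r_1<2/r_1<1+1/r_1^2$. For example, take a scalar model with $r_1=1/2$. The sufficient condition of [8] covers $p<3$. Standard IS has the Monte Carlo rate exactly for $p\le4$. Clipping with $k=3$ gives it for all $p<5$, and no estimator has it for $p\ge5$.

### 4.2. Unbounded noise density

Let $X$ be uniform on $[0,1)$ and fix $0<\beta<1/2$. Put $g(y\mid x)=(1-\beta)z^{-\beta}$ for $y\in[0,1)$, where $z\in(0,1]$ equals $y-x$ modulo one. Then $\ell_y=g_y$, and for $t\ge1$,
$$\rho_y=\frac{(1-\beta)^2}{1-2\beta},\qquad T_y(t)=\Big(\frac{1-\beta}{t}\Big)^{(1-\beta)/\beta}.$$
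So $K_p<\infty$ for every $p$, whereas Corollary 3.2 gives
$$C_{p,k}<\infty\iff p\le2k(1-\beta)/\beta.$$
If $p>2k$, this fails for $\beta$ close to $1/2$. The requirement $k\ge p/2$ in Corollary 3.2 is therefore sharp.

### 4.3. Discrete priors

Let $\mathbb P(X=j^2)=a_j$ for $j\ge1$, and let $Y=X+G$ with $G$ independent of $X$. The likelihood is positive and bounded, so the assumptions of [7] hold. We consider $a_j=2^{-j}$ and $a_j\propto j^{-3}$.

Put $\epsilon_j=\mathbb E[1-\pi_Y\{j^2\}\mid X=j^2]$. The inequality $s/(1+s)\le\sqrt s$ gives
$$1-\pi_y\{j^2\}\le\sum_{i\ne j}\Big(\frac{a_i\,g(y\mid i^2)}{a_j\,g(y\mid j^2)}\Big)^{1/2}.$$
For $i\ne j$ we have $\int\sqrt{g(y\mid i^2)g(y\mid j^2)}\,\mathrm dy=e^{-(i^2-j^2)^2/8}\le e^{-j^2/8}$. Thus $\epsilon_j\le a_j^{-1/2}e^{-j^2/8}\sum_ia_i^{1/2}$, which is summable for both priors. As $\ell_y(j^2)=\pi_y\{j^2\}/a_j$,
$$K_2=\mathbb E[\ell_Y(X)]=\sum_j(1-\epsilon_j)=\infty,$$
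$$V_2=\mathbb E\big[\ell_Y(X)(1-\pi_Y\{X\})^2\big]\le\sum_j\epsilon_j<\infty.$$

- If $a_j=2^{-j}$, then $\ell_y(j^2)\le2^j$, so $\mathbb P(\ell_Y(X)>t)\le2/t$. Theorem 3.1 gives $C_{2,1}<\infty$ although $K_2=\infty$. The "only if" part of [7, Theorem 3.2] is therefore false for general priors. The non-atomicity assumed in [8] and in Theorem 3.4 cannot be omitted.
- If $a_j\propto j^{-3}$, then $\mathbb P(\ell_Y(X)>t)\ge\sum_{j:\,2ta_j\le1}a_j(1-2\epsilon_j)$, which is of order $t^{-2/3}$. Hence $W_{2,1}=\infty$ and $C_{2,1}=\infty$. With atoms, the tail condition is needed already for $p=2$.

## 5. Comparison with some existing results

### 5.1. Arbitrary target distribution

Consider a fixed target whose weight function has a finite moment of order $s\ge2$ under the proposal. For bounded test functions, [6, Theorem 2.2] gives the Monte Carlo rate in $L^p$ for $p\le s$. Theorem 3.1 and Remark 1 extend this to $p\le2s-2$, and identify the exact tail condition.

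The function $T_y$ also governs the sample-size bounds of Chatterjee and Diaconis [4]. It appears as the coverage profile in the work of Block and Shetty [3] on normalising constants.

Robustifying IS is an established idea. Examples include truncation [10], median-of-means [5] and clipping [11]. For clipping, [12] proves almost sure rates with bounded weights and $k\le\sqrt N$. Theorem 3.1 adds an exact $L^p$ criterion for each fixed $k$, with unbounded weights.

### 5.2. Importance sampling for Bayesian inference

Corollary 3.2 with $k=1$ and $p\le2$ recovers the characterisation in [8]. For $p>2$, both $K_p$ and $W_{p,1}$ are at most $\mathbb E[\pi_0(\ell_Y^p)]$, which recovers the sufficient condition given there.

Our lower bound in terms of $V_p$ follows the route of [8], through the asymptotic variance and Rademacher test functions. We adapt it to atoms, clipping and infinite variance. The main new arguments are the upper bound, which separates heavy atoms from large weights at the posterior median of $\ell_y$, and the lower bound in terms of $W_{p,k}$.

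Lower bounds obtained from random-sign integrands go back to Bakhvalov [2]. Related minimax bounds, for squared error and up to constants, are known in off-policy evaluation [13, 14]. Theorem 3.4 gives the exact constant for every $p$, with a single test function serving all observations. Its upper bound uses truncation at order $\sqrt N$, as in [10].

## 6. Conclusions

For bounded test functions, the Monte Carlo rate of IS with random observations is decided by $V_p$ and $W_{p,k}$, for all priors and all finite $p\ge1$. When the prior is non-atomic, Bochner integrability is the condition under which the rate is attainable at all. Standard IS needs an additional tail condition when $p>2$, and clipping $\lceil p/2\rceil$ weights removes it. We have not optimised the dependence of the constants in (3) on $p$ and $k$.

## Appendix A. Proof of Theorem 3.1: upper bound

### A.1. Preliminaries

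Fix $y$, $N\ge k$ and $f$ with $\|f\|_\infty\le1$. Whenever $y$ is fixed we drop it from the notation, and expectations refer to the particles. Put
$$h=f-\pi(f),\qquad u(x)=1-\pi\{x\}.$$
Since $h(x)=\int_{x'\ne x}(f(x)-f(x'))\,\pi(\mathrm dx')$, we have $|h|\le2u$. Define
$$L_i=\ell(X^i),\qquad M_i=L_iu(X^i),\qquad Z_i=L_ih(X^i).$$
Then
$$\mathbb EM_i\le\mathbb EL_i=1,\qquad \mathbb EM_i^2=v,\qquad \mathbb EZ_i=0,\qquad |Z_i|\le2M_i.$$

Let $L_{(k)}$ be the $k$-th largest $L_i$ and $\bar L_i=\min\{L_i,L_{(k)}\}$. At most $k-1$ indices have $\bar L_i\ne L_i$. Set
$$D=\sum_i\bar L_i,\qquad H=\sum_i\bar L_ih(X^i),\qquad \mathcal E=\pi^{N,k}(f)-\pi(f).$$
Always $|\mathcal E|\le2$, and $\mathcal E=H/D$ when $D>0$.

Let $m=\min\{t\ge0:T(t)\le1/2\}$ be the posterior median of $\ell$. It is finite, and $1/2\le\pi(\ell\le m)\le m$. If $\ell(x)>m$, then $\pi\{x\}\le T(m)\le1/2$. Therefore
$$L_i>m\ \Longrightarrow\ L_i\le2M_i.\tag{4}$$

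### A.2. The error for a fixed observation

Assume $v<\infty$ and put $b=\sqrt{N(1+v)}$.

**Step 1: the denominator.** The sum $D_0=\sum_iL_i\mathbf 1\{L_i\le m\}$ has mean at least $N/2$ and independent terms in $[0,m]$. The multiplicative Chernoff bound gives $\mathbb P(D_0<N/4)\le e^{-N/(16m)}$.

Also $D\ge D_0-km$. So $\mathbb P(D<N/8)\le e^{-N/(16m)}$ when $N\ge8km$. It follows that
$$\mathbb P(D<N/8)\lesssim\min\{1,m/N\}^p\tag{5}$$
for all $N$, because the right side is at least $(8k)^{-p}$ when $N<8km$.

**Step 2: the numerator.** Let $I=\{i:M_i>b\}$. Its size $|I|$ is binomial with mean at most $Nv/b^2\le1$. Hence $\mathbb Ee^{|I|}\le e^{e-1}$ and
$$\mathbb E(k+|I|)^p\lesssim1.\tag{6}$$

The sum $H_0=\sum_iZ_i\mathbf 1\{M_i\le b\}$ has independent terms bounded by $2b$, and variance at most $4b^2$. Its mean satisfies
$$|\mathbb EH_0|=N\,|\mathbb E[Z_1;M_1>b]|\le2Nv/b\le2b.$$
Bernstein's inequality therefore gives $\mathbb E|H_0|^p\lesssim b^p$.

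Clipping changes at most $k-1$ terms with $i\notin I$, each by at most $2b$. Thus
$$|H|\le|H_0|+2kb+2\sum_{i\in I}\bar L_iu(X^i).$$
With $\Lambda=L_{(k)}\mathbf 1\{L_{(k)}>m\}$, we have
$$\bar L_iu(X^i)\le\min\{M_i,L_{(k)}\}\le\min\{M_i,m\}+\Lambda.$$
On $\{D\ge N/8\}$ we have $|\mathcal E|\le\min\{2,8|H|/N\}$. Combining these bounds with (5) and the subadditivity of $s\mapsto\min\{1,s\}$ yields
$$\mathbb E|\mathcal E|^p\lesssim(b/N)^p+\min\{1,m/N\}^p+J_1+J_2,\tag{7}$$
where
$$J_1=\mathbb E\Big(\sum_i\xi_i\Big)^p,\qquad \xi_i=\min\Big\{1,\frac{M_i}N,\frac mN\Big\}\mathbf 1\{M_i>b\},$$
$$J_2=\mathbb E\big[|I|^p\min\{1,\Lambda/N\}^p\big].$$

**Step 3: the term $J_1$.** Hölder's inequality gives $(\sum_i\xi_i)^p\le\sum_i(1+|I\setminus\{i\}|)^{p-1}\xi_i^p$. The two factors in each term are independent, so $J_1\lesssim N\,\mathbb E\xi_1^p$ by (6).

If $p\le2$, use $\xi_1^p\le N^{-p}b^{p-2}M_1^2$. If $p>2$, use $\xi_1^p\le\min\{1,m/N\}^{p-1}M_1/N$. This gives
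$$J_1\lesssim\begin{cases}(b/N)^p,&p\le2,\\ \min\{1,m/N\}^{p-1},&p>2.\end{cases}\tag{8}$$

**Step 4: the term $J_2$.** Let $\psi(t)=N\pi_0(\ell>\max\{t,m\})$. The event $\{\Lambda>t\}$ requires $k$ of the $L_i$ to exceed $\max\{t,m\}$.

Take a union bound over these $k$ indices. For each choice, bound $|I|$ by $k$ plus the contribution of the other, independent, particles. By (6), we get $\mathbb E[|I|^p;\Lambda>t]\lesssim\psi(t)^k$. The same expectation is also $\lesssim1$. Hence
$$J_2\lesssim N^{-p}\int_0^Nt^{p-1}\min\{1,\psi(t)^k\}\,\mathrm dt.$$

Suppose $p\le2k$. By (4), $\psi(t)\le N\,\mathbb P(2M_1>t)$. So $\psi(t)\le4b^2/t^2$ and $\int_0^\infty t\psi(t)\,\mathrm dt\le2b^2$. The range $t\le b$ contributes at most $b^p$ to the integral, while
$$\int_b^\infty t^{p-1}\psi(t)^k\,\mathrm dt\le(4b^2)^{k-1}\int_b^\infty t^{p-2k}\,t\psi(t)\,\mathrm dt\le2\cdot4^{k-1}b^p.$$
If $p>2k$, use instead $\psi(t)\le NT(t)/t$. We obtain
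$$J_2\lesssim\begin{cases}(b/N)^p,&p\le2k,\\ N^{k-p}\displaystyle\int_0^Nt^{p-1-k}\,T(t)^k\,\mathrm dt,&p>2k.\end{cases}\tag{9}$$

### A.3. Averaging over the observation

We may assume $V_p+W_{p,k}<\infty$, so that $v_Y<\infty$ almost surely. The average of $(b/N)^p$ is $\lesssim(1+V_p)N^{-p/2}$.

Next,
$$\mathbb P(m_Y>t)=\mathbb P(T_Y(t)>1/2)\le2^kW_{p,k}\,t^{-p/2}.$$
For $q>p/2$ this gives
$$\mathbb E\min\{1,m_Y/N\}^q=qN^{-q}\int_0^Nt^{q-1}\,\mathbb P(m_Y>t)\,\mathrm dt\le\frac{2^kq}{q-p/2}\,W_{p,k}N^{-p/2}.$$
We use this with $q=p$ in (7). When $p>2$, we also use it with $q=p-1>p/2$ in (8).

Finally, when $p>2k$, the average of the bound in (9) is at most
$$W_{p,k}\,N^{k-p}\int_0^Nt^{p/2-1-k}\,\mathrm dt=\frac{W_{p,k}}{p/2-k}\,N^{-p/2}.$$
Altogether, $C_{p,k}^p\lesssim1+V_p+W_{p,k}$. Since $T_y(1/2)\ge1/2$, we have $W_{p,k}\ge2^{-p/2-k}$. Hence $1+C_{p,k}^p\lesssim V_p+W_{p,k}$. ∎

## Appendix B. Proof of Theorem 3.1: lower bounds

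### B.1. Preliminaries

We keep the notation of Section A.1. Let $\mathcal P_n$ be the finite partition of $\mathcal X$ induced by the half-open dyadic cubes of side $2^{-n}$ in $[-2^n,2^n)^{d_x}$ and by the complement of that box. These partitions are nested and generate the Borel sets. The cell $A_n(x)$ containing $x$ decreases to $\{x\}$.

Let $f_n=\sum_{A\in\mathcal P_n}\varepsilon_A\mathbf 1_A$, where the $\varepsilon_A$ are independent uniform signs, independent of everything else. We write $\mathbb E_\varepsilon$ for the average over these signs.

**Lemma B.1.** *Suppose $\zeta_N$ converges in law to $sG$ with $s>0$. Then, for $z>0$,*
$$\sup_{a\in\mathbb R}\mathbb P(|\zeta_N-a|\le z)\to\mathbb P(s|G|\le z),\qquad \liminf_N\ \inf_{a\in\mathbb R}\mathbb E|\zeta_N-a|^p\ge\gamma_ps^p.$$

*Proof.* The distribution functions converge uniformly, because the limit is continuous. Among intervals of a given length, the centred one has the largest Gaussian mass. This proves the first claim. The second follows by integrating the tail probabilities and applying Fatou's lemma. ∎

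**Lemma B.2.** *Fix $y$ and $\|f\|_\infty\le1$, and let $\sigma_y(f)^2=\pi_0(\ell_y^2h^2)\in[0,\infty]$. Then*
$$\liminf_NN^{p/2}\,\mathbb E|\mathcal E|^p\ge\gamma_p\,\sigma_y(f)^p.$$

*Proof.* Assume $\sigma_y(f)>0$. For $c\ge1$, put
$$\sigma_c^2=\mathbb P(L_1\le c)\operatorname{Var}(Z_1\mid L_1\le c)=\mathbb E[Z_1^2;L_1\le c]-\frac{\mathbb E[Z_1;L_1\le c]^2}{\mathbb P(L_1\le c)}.$$
Since $Z_1$ is integrable and centred, $\sigma_c\to\sigma_y(f)$ as $c\to\infty$. Fix $c$ with $\sigma_c>0$.

Let $\mathcal G_N$ be generated by the set $\{i\le N:L_i>c\}$ and the particles it indexes. Then $\tau=\max\{c,L_{(k)}\}$ is $\mathcal G_N$-measurable. The numbers $\min\{L_i,\tau\}$ and $\bar L_i$ differ for at most $k-1$ indices, and by at most $c$. Therefore
$$\Big|H-U-\sum_{i:\,L_i\le c}Z_i\Big|\le2kc,\qquad U=\sum_{i:\,L_i>c}\min\{L_i,\tau\}\,h(X^i),$$
and $U$ is $\mathcal G_N$-measurable.

Given $\mathcal G_N$, the sum over $\{i:L_i\le c\}$ has i.i.d. bounded terms, with the law of $Z_1$ given $L_1\le c$. Their number, divided by $N$, tends almost surely to $\mathbb P(L_1\le c)$. The central limit theorem, Lemma B.1 and bounded convergence give
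$$\limsup_N\mathbb P(|H|\le z\sqrt N)\le\mathbb P(\sigma_c|G|\le z),\qquad z>0.$$
If $H\ne0$, then $|\mathcal E|\ge|H|/\sum_iL_i$. Also $N^{-1}\sum_iL_i\to1$ almost surely. Hence
$$\liminf_N\mathbb P(\sqrt N|\mathcal E|>z)\ge\mathbb P(\sigma_c|G|>z).$$
Integrate against $pz^{p-1}\mathrm dz$, apply Fatou's lemma, and let $c\to\infty$. ∎

### B.2. The variance condition

Lemma B.2 and Fatou's lemma give
$$\gamma_p\,\mathbb E[\sigma_Y(f)^p]\le C_{p,k}^p\qquad\text{whenever }\|f\|_\infty\le1.\tag{10}$$

For finitely many vectors $\phi_A$ in a Hilbert space, let $F=\|\sum_A\varepsilon_A\phi_A\|$. Expanding the powers gives $\mathbb EF^2=\sum_A\|\phi_A\|^2$ and $\mathbb EF^4\le3(\mathbb EF^2)^2$. Hölder's inequality then gives the Khintchine-type bound
$$\mathbb EF^p\ge(\mathbb EF)^p\ge3^{-p/2}(\mathbb EF^2)^{p/2}.$$

Apply this in $L^2(\pi_0)$ with $\phi_A=\min\{\ell_y,n\}(\mathbf 1_A-\pi_y(A))$, for which $\sigma_y(f_n)\ge F$. Restricting the integral defining $\|\phi_A\|^2$ to $A$, we obtain
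$$\mathbb E_\varepsilon[\sigma_y(f_n)^p]\ge3^{-p/2}\Big(\int\min\{\ell_y(x),n\}^2\big(1-\pi_y(A_n(x))\big)^2\,\pi_0(\mathrm dx)\Big)^{p/2}.$$
The integral increases to $v_y$ as $n\to\infty$. Averaging (10) over the signs and using monotone convergence gives $C_{p,k}^p\ge3^{-p/2}\gamma_pV_p$.

### B.3. The tail condition

Let $\mu=\pi_Y^{N,k}-\pi_Y$ and $\Delta_N=\sup_x|\mu\{x\}|$. This supremum is measurable, since only the particles and the countably many atoms of $\pi_0$ contribute.

Conditioning on one sign and applying Jensen's inequality gives $\mathbb E_\varepsilon|\mu(f_n)|^p\ge|\mu(A_n(x))|^p$ for every $x$. Since $\mu(A_n(x))\to\mu\{x\}$, Fatou's lemma yields
$$\mathbb E\Delta_N^p\le C_{p,k}^p\,N^{-p/2}.\tag{11}$$

Fix $t\ge2k$ and take $N=\lfloor t/2\rfloor$, so that $N\ge\max\{k,t/4\}$. For fixed $y$, put $\theta=\pi_0(\ell_y>t)$, and note that $N\theta\le1/2$. We claim that
$$\mathbb P\Big(\Delta_N\ge\frac1{4k}\ \Big|\ Y=y\Big)\ge\frac12\Big(\frac{N\theta}k\Big)^k.\tag{12}$$

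*Case 1: some $x$ with $\ell_y(x)>t$ has $\pi_y\{x\}\ge1/(4k)$.* With probability at least $1-N\theta\ge1/2$, no particle equals $x$. Then $\Delta_N\ge1/(4k)$, which proves (12).

*Case 2: there is no such $x$.* For each set $J$ of $k$ indices, consider the event
$$\{L_i>t\text{ for all }i\in J\}\cap\Big\{\sum_{i\notin J}L_i\le t\Big\}.$$
These events are disjoint, and there are $\binom Nk\ge(N/k)^k$ of them. By independence and Markov's inequality, each has probability at least $\theta^k/2$. On such an event, every $i\in J$ satisfies
$$w^i\ge\frac{L_{(k)}}{kL_{(k)}+t}\ge\frac1{2k},\qquad \pi_y\{X^i\}<\frac1{4k}.$$
Thus $\Delta_N\ge1/(4k)$, which again proves (12).

Now $N\theta\ge S_y(t)/4$. Integrating (12) over $y$, and using (11) with Markov's inequality, gives
$$\mathbb E[S_Y(t)^k]\lesssim C_{p,k}^p\,t^{-p/2},\qquad t\ge2k.$$
By (1) and Minkowski's inequality, for $t\ge2k$,
$$\|T_Y(t)\|_k\le2\sum_{j\ge0}\|S_Y(2^jt)\|_k\lesssim\big(C_{p,k}^p\,t^{-p/2}\big)^{1/k}.$$
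For $t<2k$ we have $t^{p/2}\,\mathbb E[T_Y(t)^k]\le(2k)^{p/2}$. Hence $W_{p,k}\lesssim1+C_{p,k}^p$. ∎

## Appendix C. Proof of Theorem 3.4

### C.1. Lower bound

**Step 1: reduction to noisy function values.** Projecting an estimator onto $[-1,1]$ cannot increase its error, so assume $|\Phi|\le1$. Fix $N$, $j$ and a function $\varphi=\sum_{A\in\mathcal P_j}\vartheta_A\mathbf 1_A$ with $|\vartheta_A|\le1$. For $n\ge j$, let $\varphi_n$ take independent values $\pm1$ on the cells of $\mathcal P_n$, with mean $\varphi$.

Since $\pi_0$ is non-atomic,
$$\sum_{A\in\mathcal P_n}\pi_0(A)^2=\int\pi_0(A_n(x))\,\pi_0(\mathrm dx)\to0,$$
and the same holds for every $\pi_y$. This has two consequences as $n\to\infty$.

- The particles lie in distinct cells with probability tending to one. Given such particles, the values $\varphi_n(X^i)$ are independent signs with means $\varphi(X^i)$.
- We have $\mathbb E(\pi_Y(\varphi_n)-\pi_Y(\varphi))^2\le\mathbb E\sum_{A\in\mathcal P_n}\pi_Y(A)^2\to0$. By boundedness, the convergence also holds in $L^p$.

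Let $\chi_1,\dots,\chi_N$ be signs that are conditionally independent given $Y$ and the particles, with means $\varphi(X^i)$. Averaging the error of $\Phi$ over $f=\varphi_n$ and letting $n\to\infty$ gives
$$\sup_{\|f\|_\infty\le1}\|\Phi-\pi_Y(f)\|_p^p\ge\mathbb E\big|\Phi\big(Y,(X^i)_i,(\chi_i)_i\big)-\pi_Y(\varphi)\big|^p.\tag{13}$$

**Step 2: a Bayes bound.** Ignore the cells of $\mathcal P_j$ with $\pi_0(A)=0$. Randomise $\varphi$ by taking the $(1+\vartheta_A)/2$ i.i.d. $\mathrm{Beta}(\kappa,\kappa)$, independently of $Y$ and the particles. Write $\mathcal D_N=(X^i,\chi_i)_{i\le N}$. By (13),
$$N^{p/2}\mathcal R_{N,p}^p\ge\mathbb E\Big[\inf_{a\in\mathbb R}\mathbb E\big[|\sqrt N\pi_Y(\varphi)-a|^p\ \big|\ Y,\mathcal D_N\big]\Big].\tag{14}$$

Let $n_A^\pm$ count the particles in $A$ with $\chi_i=\pm1$. Given $(Y,\mathcal D_N)$, the variables $(1+\vartheta_A)/2$ are independent with laws $\mathrm{Beta}(\kappa+n_A^+,\kappa+n_A^-)$. Almost surely,
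$$n_A^\pm/N\to\pi_0(A)(1\pm\vartheta_A)/2>0.$$

Recall the normal limit of beta laws. If $\alpha+\alpha'\to\infty$ and $\alpha/(\alpha+\alpha')\to q\in(0,1)$, then a centred $\mathrm{Beta}(\alpha,\alpha')$ variable multiplied by $\sqrt{\alpha+\alpha'}$ converges in law to $\mathcal N(0,q(1-q))$.

Since $\pi_Y(\varphi)=\sum_A\vartheta_A\pi_Y(A)$, the centred conditional law of $\sqrt N\pi_Y(\varphi)$ therefore converges almost surely to $\mathcal N(0,s^2)$, where
$$s^2=\sum_{A\in\mathcal P_j}(1-\vartheta_A^2)\,\frac{\pi_Y(A)^2}{\pi_0(A)}>0.$$
Applying Lemma B.1 and Fatou's lemma to (14) gives $\liminf_NN^{p/2}\mathcal R_{N,p}^p\ge\gamma_p\,\mathbb Es^p$.

As $\kappa\to\infty$, each $\vartheta_A$ tends to zero in probability. Bounded convergence yields
$$\liminf_NN^{p/2}\mathcal R_{N,p}^p\ge\gamma_p\,\mathbb E\Big(\sum_{A\in\mathcal P_j}\frac{\pi_Y(A)^2}{\pi_0(A)}\Big)^{p/2}.$$
The sum is the squared $L^2(\pi_0)$ norm of the conditional expectation of $\ell_Y$ given $\mathcal P_j$. By martingale convergence and Fatou's lemma, its lower limit as $j\to\infty$ is at least $\rho_Y$. A last application of Fatou's lemma gives the lower bound $\gamma_pK_p$.

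### C.2. Upper bound

Assume $K_p<\infty$, and use the estimator
$$\Phi=\frac1N\sum_if(X^i)\,L_i\,\mathbf 1\{L_i\le\sqrt{N\rho_Y}\}.$$
Fix $y$ with $\rho=\rho_y<\infty$. Uniformly over $\|f\|_\infty\le1$,
$$\sqrt N\,|\mathbb E\Phi-\pi(f)|\le\rho^{-1/2}\,\mathbb E\big[L_1^2;L_1>\sqrt{N\rho}\big].$$
The right side is at most $\sqrt\rho$ and tends to zero.

The variable $\sqrt N(\Phi-\mathbb E\Phi)$ is a sum of independent centred terms bounded by $2\sqrt\rho$, with total variance at most $\rho$. Bernstein's inequality gives, for every $q\ge1$,
$$\mathbb E\big|\sqrt N(\Phi-\pi(f))\big|^q\le c_q\,\rho^{q/2},\tag{15}$$
where $c_q$ depends only on $q$.

These terms are also dominated by $(L_i+1)/\sqrt N$, and $\mathbb EL_1^2<\infty$. So Lindeberg's condition holds along any sequence of test functions $f^{(N)}$ bounded by one. Every subsequence thus has a further subsequence along which $\sqrt N(\Phi-\pi(f^{(N)}))$ converges in law to a centred Gaussian variable of variance at most $\rho$. By (15) with $q=p+1$, the $p$-th moments converge too. Hence
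$$\limsup_NN^{p/2}\,\mathbb E|\Phi-\pi(f^{(N)})|^p\le\gamma_p\rho^{p/2}.$$

Choose $f^{(N)}$ to come within a factor $1-1/N$ of the supremum of the averaged error of $\Phi$. By (15) with $q=p$, the reverse Fatou lemma applies to the integral over $y$. It gives $\limsup_NN^{p/2}\mathcal R_{N,p}^p\le\gamma_pK_p$. ∎

## Appendix D. Proof of Proposition 4.1

Whiten $X$ and the noise, and take a singular value decomposition. After invertible affine changes of $X$ and $Y$, the model consists of independent standard Gaussian pairs $(X_i,Y_i)$, $i\le n$, with correlations $r_i$. The remaining coordinates are independent and do not enter $\ell$.

The posterior of $X_i$ is $\mathcal N(r_iy_i,1-r_i^2)$, and a Gaussian integral gives
$$\rho_y=\prod_{i=1}^n(1-r_i^4)^{-1/2}\exp\Big(\frac{r_i^2y_i^2}{1+r_i^2}\Big).$$
Taking the moment of order $p/2$ proves part 3.

For the other parts we use a known representation of the Gaussian information density; see [9]. Put $X_i'=(X_i-r_iY_i)/\sqrt{1-r_i^2}$. Then
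$$\log\ell_Y(X)=-\frac12\sum_i\log(1-r_i^2)+Q,\qquad Q=\frac12\sum_i\big(X_i^2-X_i'^2\big).$$
The variables $X_i\pm X_i'$ are independent, with variances $2\big(1\pm\sqrt{1-r_i^2}\big)$. So $Q=\sum_ir_iG_iG_i'$ for independent standard Gaussian variables $G_i,G_i'$.

For $s\ge0$, it follows that $\mathbb Ee^{sQ}=\prod_i(1-s^2r_i^2)^{-1/2}$ if $sr_1<1$, and $\mathbb Ee^{sQ}=\infty$ otherwise. Since $\mathbb E[\pi_0(\ell_Y^p)]=\mathbb E[\ell_Y(X)^{p-1}]$, this proves part 1.

Each $G_iG_i'$ is a difference of two independent $\mathrm{Gamma}(1/2,1)$ variables. Thus $Q/r_1=\Gamma+\Xi$, where $\Gamma\sim\mathrm{Gamma}(n_1/2,1)$ is independent of $\Xi$ and $\mathbb Ee^\Xi<\infty$. Now $W_{p,1}<\infty$ if and only if
$$\sup_{z\in\mathbb R}\ e^{pr_1z/2}\,\mathbb P(\Gamma+\Xi>z)<\infty.\tag{16}$$

- If $pr_1<2$, then (16) holds by Markov's inequality.
- If $n_1\le2$, then $\mathbb P(\Gamma>z)\le e^{-z}$ for all real $z$. So $\mathbb P(\Gamma+\Xi>z)\le e^{-z}\,\mathbb Ee^\Xi$, and (16) holds also when $pr_1=2$.
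- Choose $a$ with $\mathbb P(\Xi>-a)>0$. For some $c>0$ and all large $z$,
$$\mathbb P(\Gamma+\Xi>z)\ge\mathbb P(\Xi>-a)\,\mathbb P(\Gamma>z+a)\ge c\,z^{n_1/2-1}e^{-z}.$$
So (16) fails if $pr_1>2$, or if $pr_1=2$ and $n_1\ge3$.

Finally, $p\le2/r_1$ implies $K_p<\infty$ by part 3. Part 2 now follows from Corollary 3.2. ∎
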